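\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of pinning consensus via sparse impulses at a
single root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Lu and Chen proved that a linear consensus network on a fixed
directed graph with a spanning tree can be steered to a prescribed
value by sufficiently sparse impulses of suitable strength at one
root. We give a short, self-contained proof. When the error is read
halfway between consecutive impulses, each step is a contraction in
the maximum norm. The argument treats strongly connected graphs and
graphs with spanning trees together. It holds for all initial states,
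with one lower bound on the impulse intervals. It also allows
strengths in any compact subinterval of $(0,2/\xi_1)$, twice the
original range, where $\xi_1$ is the weight of the pinned root in the
normalized left null vector of the Laplacian. The constant $2$ cannot
be increased.
\end{abstract}

\begin{IEEEkeywords}
consensus, multiagent systems, impulsive pinning control, stochastic
matrices, dwell time.
\end{IEEEkeywords}

\section{Introduction}
In a consensus problem, agents try to agree on a value by exchanging
information with their neighbors. The standard continuous-time model
is
\begin{equation}\label{eqFree}
\dot x_i(t)=\sum_{j\ne i}a_{ij}[x_j(t)-x_i(t)],\quad i=1,\dots,n,
\end{equation}
with $x_i(t)\in\mathbb R$ and constant weights $a_{ij}\ge0$. If the
graph has a spanning tree, all states tend to $\sum_j\xi_jx_j(0)$,
where $\xi$ is the normalized left null vector of the graph Laplacian
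\cite{RenBeard}. This limit is decided by the initial state. The aim
of pinning control is to replace it by a chosen value $s$ while acting
on only a few agents.

Several works control a single agent. In \cite{Chen2007}, Chen, Liu
and Lu used continuous feedback. A single impulsive controller was
used in \cite{Zhou} for symmetrically coupled networks with delay, and
in \cite{LuHo} for networks with impulsive coupling. More recently,
Zhang \cite{Zhang} studied event-triggered impulses on a subset of the
nodes of an undirected network.

Our subject is the main theorem of Liu, Lu and Chen \cite{LLC}. Let
agent $1$ receive impulses of strengths $b_k\in[\eta_1,\eta_2]$, where
$0<\eta_1\le\eta_2<1/\xi_1$, and suppose $\sum_j\xi_jx_j(0)\ne s$.
Their Theorem~1 says that on a strongly connected graph all states
tend to $s$ if the impulse intervals are long enough. Their Theorem~2
extends this to graphs in which agent $1$ is the root of a spanning
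tree.

The proof in \cite{LLC} is the only earlier one known to us. It
follows the weighted mean and the weighted variance of the error, and
controls the ratio of the variance to the squared mean through every
impulse. For this the mean must be bounded from below as well as from
above. Graphs with spanning trees then need a second argument, by
induction over the blocks of the Laplacian.

We replace these steps by one observation. The flow of \eqref{eqFree}
tends to a stochastic matrix $P$ of rank one, and the matrix $B$ of an
impulse of strength $b$ satisfies
\[
PBP=(1-b\xi_1)P .
\]
Hence, if $|1-b\xi_1|<1$, an impulse with a long stretch of free flow
on \emph{both} sides is a contraction. Cutting each impulse interval
in half provides these stretches.

Section~\ref{secPre} recalls the convergence of \eqref{eqFree}, with a
proof. Section~\ref{secMain} proves both theorems of \cite{LLC} in a
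stronger form. The remaining material is not needed for that proof:
Section~\ref{secExplicit} improves the explicit interval bound of
\cite{LLC} for strongly connected graphs, Section~\ref{secEx} gives
two examples, and Section~\ref{secCon} concludes.

\section{Mathematical preliminaries}\label{secPre}
Write $\one=[1,\dots,1]^\top$ and $e_1=[1,0,\dots,0]^\top$. We use the
norm $\|y\|=\max_i|y_i|$ and the induced matrix norm
$\|M\|=\max_i\sum_j|M_{ij}|$. A matrix is \emph{stochastic} if it is
nonnegative and its rows sum to $1$. Such a matrix has norm $1$.

\begin{definition}
The graph of \eqref{eqFree} has an edge from $j$ to $i\ne j$ when
$a_{ij}>0$. Its \emph{Laplacian} $L$ has entries $l_{ij}=-a_{ij}$ for
$i\ne j$ and $l_{ii}=\sum_{j\ne i}a_{ij}$. A node is a \emph{root} if
every node can be reached from it along a directed path. The graph
\emph{has a spanning tree} if some node is a root, and is
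\emph{strongly connected} if every node is a root.
\end{definition}

The next lemma concerns only the uncontrolled network and is classical
\cite{RenBeard}. We include the usual Markov--Doeblin argument; see
\cite{Moreau} for the use of such arguments in consensus problems.

\begin{lemma}\label{lemFlow}
Suppose node $1$ is a root. Then $S(t)=e^{-Lt}$ is stochastic for
$t\ge0$, and
\[
\lim_{t\to\infty}S(t)=P:=\one\xi^\top ,
\]
where $\xi$ is the unique vector with $\xi^\top L=0$ and
$\xi^\top\one=1$. Moreover, $\xi\ge0$ and $\xi_1>0$.
\end{lemma}

\begin{IEEEproof}
Choose $c$ so that $N=cI-L$ is nonnegative. Then
$S(t)=e^{-ct}\sum_{m\ge0}t^mN^m/m!$ is nonnegative, and $L\one=0$
gives $S(t)\one=\one$. A path of length $m$ from $1$ to $i$ gives
$(N^m)_{i1}>0$, so $\delta=\min_iS(1)_{i1}>0$.

Let $z(t)$ be a column of $S(t)$, and let
$J(t)=[\min_iz_i(t),\max_iz_i(t)]$. These intervals are nested,
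because the flow is stochastic. The matrix $S(1)-\delta\one e_1^\top$
is nonnegative with row sums $1-\delta$, so
\[
J(t+1)\subseteq\delta z_1(t)+(1-\delta)J(t).
\]
Thus $J(t)$ shrinks to a point, and $S(t)\to\one\xi^\top$ for some
$\xi\ge0$ with $\xi^\top\one=1$. For the first column we have
$J(1)\subseteq[\delta,1]$, so $\xi_1\ge\delta$.

Letting $u\to\infty$ in $S(u)S(t)=S(u+t)$ gives
$\xi^\top S(t)=\xi^\top$ for all $t\ge0$, so $\xi^\top L=0$. If also
$w^\top L=0$ and $w^\top\one=1$, then $w^\top=w^\top S(t)\to\xi^\top$,
so $w=\xi$.
\end{IEEEproof}

\section{Pinning consensus on graphs with spanning trees}
\label{secMain}
Label the pinned node $1$. Given $s\in\mathbb R$ and times
$0=t_0<t_1<\cdots$, the controlled network of \cite{LLC} is
\begin{equation}\label{eqSys}
\begin{cases}
\dot x(t)=-Lx(t),\qquad t\ne t_k,\\
x(t_k^+)=x(t_k^-)+b_k[s-x_1(t_k^-)]\,e_1 .
\end{cases}
\end{equation}
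Put $\Delta t_k=t_{k+1}-t_k$. We take solutions to be right
continuous. An impulse at $t_0$ then affects only the initial state
$x(0)$, which will be arbitrary.

\begin{theorem}\label{thmMain}
Suppose node $1$ is a root and $0<\eta_1\le\eta_2<2/\xi_1$. There is
$T>0$, depending only on $L,\eta_1,\eta_2$, such that if
$b_k\in[\eta_1,\eta_2]$ and $\Delta t_k\ge T$ for all $k$, then every
solution of \eqref{eqSys} satisfies $x(t)\to s\one$ as $t\to\infty$.
\end{theorem}

\begin{IEEEproof}
The error $y=x-s\one$ obeys $\dot y=-Ly$ between impulses. At $t_k$ it
is multiplied by $B_k=I-b_ke_1e_1^\top$, and
$\|B_k\|\le K:=1+\eta_2$. We have
\begin{equation}\label{eqKey}
PB_kP=\one(\xi^\top B_k\one)\xi^\top=(1-b_k\xi_1)P,
\end{equation}
so $\|PB_kP\|\le\rho:=\max_{b\in[\eta_1,\eta_2]}|1-b\xi_1|<1$.

Fix $\varepsilon>0$ with $q:=\rho+2K\varepsilon<1$. By
Lemma~\ref{lemFlow}, there is $T>0$ with $\|S(t)-P\|\le\varepsilon$
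for all $t\ge T/2$. For $u,v\ge T/2$, the identity
\begin{align*}
S(u)B_kS(v)=PB_kP&+[S(u)-P]B_kS(v)\\
&+PB_k[S(v)-P]
\end{align*}
gives $\|S(u)B_kS(v)\|\le q$.

At the midpoints $m_k=(t_k+t_{k+1})/2$,
\[
y(m_k)=S(\Delta t_k/2)\,B_k\,S(\Delta t_{k-1}/2)\,y(m_{k-1}),
\]
so $\|y(m_k)\|\le q^k\|y(m_0)\|$. The interval $[m_k,m_{k+1}]$
contains one impulse, and the flow does not increase the norm. Hence
\[
\|y(t)\|\le Kq^k\|y(0)\|,\qquad t\in[m_k,m_{k+1}],
\]
and $y(t)\to0$.
\end{IEEEproof}

\begin{remark}
Node $1$ is a root under the hypotheses of both Theorem~1 and
Theorem~2 of \cite{LLC}, so Theorem~\ref{thmMain} contains both. In
addition, the condition $\xi^\top x(0)\ne s$ is removed, $T$ does not
depend on $x(0)$, and $1/\xi_1$ is replaced by $2/\xi_1$.
\end{remark}

\begin{remark}
The choice of sampling times matters. Let $n\ge2$. Sampling just after
the impulses leads to the limit matrix $B_kP$, whose norm is at least
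$1$. Sampling just before them leads to $PB_k$, whose norm
$1-\xi_1+\xi_1|1-b_k|$ is below $1$ only for $0<b_k<2$. The whole
range appears when $P$ stands on both sides.
\end{remark}

\begin{remark}
The bound $2/\xi_1$ cannot be increased for any graph in
Theorem~\ref{thmMain}. Take $b_k=b>2/\xi_1$ and $\Delta t_k=h$. By
\eqref{eqKey}, the matrix that takes $y(m_{k-1})$ to $y(m_k)$ tends to
$(1-b\xi_1)P$ as $h\to\infty$. By continuity of eigenvalues, its
spectral radius exceeds $1$ for all large $h$. Since
$y(m_0)=S(h/2)y(0)$ can be any vector, some solution is then
unbounded.
\end{remark}

\begin{remark}
The factor $1-b_k\xi_1$ already occurs in \cite{LLC}, in the jump of
the weighted mean. Bounding the factors of a transition matrix is a
standard way to obtain dwell-time conditions; see, for example,
\cite{Tripathi}. Replacing a fast stable flow by its limiting
projection is the basic step of singular perturbation theory, which
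Haidar et al.\ \cite{Haidar} develop for impulsive switched systems.
Their stability criterion asks the reduced system to decay
exponentially in $t$, uniformly over the impulse times. That fails
here, because $\xi^\top y$ is constant between impulses and the
intervals have no upper bound.
\end{remark}

\section{Explicit intervals on strongly connected graphs}
\label{secExplicit}
Corollary~1 of \cite{LLC} supplements the main theorem with a value of
$T$ in terms of an eigenvalue. We show that midpoint sampling, applied
to the weighted mean and variance used there, gives a smaller value.

Let the graph be strongly connected, with $n\ge2$. Applying
Lemma~\ref{lemFlow} to each node shows that all $\xi_i$ are positive.
With $\Xi=\diag(\xi_1,\dots,\xi_n)$, the matrix $Q=\Xi L+L^\top\Xi$ is
the Laplacian of a connected undirected graph. Let $\lambda_2$ be its
least positive eigenvalue, and put $\gamma=\lambda_2/(2\max_i\xi_i)$.

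\begin{theorem}\label{thmExplicit}
Suppose the graph is strongly connected, $n\ge2$, and
$0<\eta_1\le\eta_2\le1/\xi_1$. Then Theorem~\ref{thmMain} holds with
any
\[
T>T_*:=\gamma^{-1}\ln[1+2\eta_2(1-\xi_1)].
\]
\end{theorem}

\begin{IEEEproof}
Let $\bar y=\xi^\top y$, and define the seminorm $\sigma$ by
\[
\sigma(y)^2=\min_c\sum_i\xi_i(y_i-c)^2=y^\top\Xi y-\bar y^2 .
\]
Between impulses, $\bar y$ is constant and
\[
\frac{d\sigma^2}{dt}=-y^\top Qy
\le-\lambda_2\min_c\sum_i(y_i-c)^2\le-2\gamma\sigma^2 .
\]
So each half interval multiplies $\sigma$ by at most
$\theta=e^{-\gamma T/2}$.

Put $\kappa=\sigma(e_1)=\sqrt{\xi_1(1-\xi_1)}$. The $\xi$-weighted
covariance of $e_1$ and $y$ is $\xi_1(y_1-\bar y)$, so the
Cauchy--Schwarz inequality gives
$\xi_1|y_1-\bar y|\le\kappa\sigma(y)$. An impulse $y^+=y-by_1e_1$ with
$0<b\le1/\xi_1$ therefore satisfies
\begin{align*}
|\bar y^+|&\le(1-b\xi_1)|\bar y|+b\kappa\,\sigma(y),\\
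\sigma(y^+)&\le b\kappa|\bar y|+[1+b(1-\xi_1)]\sigma(y).
\end{align*}

Since $T>T_*$, we can choose $\alpha>1$ with
\[
\theta^2[1+(1+\alpha)\eta_2(1-\xi_1)]<1 .
\]
Let $\omega=\alpha\kappa\theta/\xi_1$, and consider the norm
$W(y)=\max\{|\bar y|,\omega\sigma(y)\}$. If $W(y(m_{k-1}))\le1$, the
estimates above give
\begin{align*}
|\bar y(m_k)|&\le1-b_k\xi_1+b_k\kappa\theta/\omega\\
&\le1-\eta_1\xi_1(1-1/\alpha),\\
\omega\sigma(y(m_k))&\le\omega\theta b_k\kappa
 +\theta^2[1+b_k(1-\xi_1)]\\
&\le\theta^2[1+(1+\alpha)\eta_2(1-\xi_1)].
\end{align*}
Both bounds are less than $1$ and independent of $k$. By linearity,
$y(m_k)\to0$. As before, $\|y(t)\|\le(1+\eta_2)\|y(m_k)\|$ on
$[m_k,m_{k+1}]$, so $y(t)\to0$.
\end{IEEEproof}

\begin{remark}
The value of $T$ in \cite[Corollary~1]{LLC} is at least
$(2\gamma)^{-1}\ln D$, where
\[
D=\frac{2+4\eta_2^2(1-\xi_1)(1+\xi_1^2/\epsilon^2)}
{[1-\eta_2(\xi_1+\epsilon)]^2}
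\]
and $0<\epsilon<\min\{\xi_1,1/\eta_2-\xi_1\}$. Since
\[
D>2+8\eta_2^2(1-\xi_1)\ge[1+2\eta_2(1-\xi_1)]^2,
\]
that value always exceeds $T_*$.
\end{remark}

\section{Examples}\label{secEx}

\subsection{Example 1}
Take the directed cycle with $100$ nodes and unit weights, with
$b_k=11$, as in the first example of \cite{LLC}. Here $\xi_i=0.01$ and
$\gamma=1-\cos(\pi/50)$, so
\[
T_*=\gamma^{-1}\ln22.78\approx1584.1 .
\]
Intervals of length at least $1585$ therefore suffice for every
initial state. The bound computed in \cite{LLC} is about $1866.2$. By
Theorem~\ref{thmMain}, any constant strength in $(0,200)$ also works,
once the intervals are long enough for that strength.

\subsection{Example 2}
Theorem~\ref{thmMain} can fail at the endpoint $\eta_2=2/\xi_1$. Let
$n=2$ and $a_{12}=a_{21}=1$, so that $\xi_1=1/2$. Take $b_k=4$ and
$\Delta t_k=h$, and put $r=e^{-2h}$. The matrix of one period is
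\[
\begin{bmatrix}-3&0\\0&1\end{bmatrix}\cdot
\frac12\begin{bmatrix}1+r&1-r\\1-r&1+r\end{bmatrix}.
\]
Its characteristic polynomial $\lambda^2+(1+r)\lambda-3r$ equals
$-4r<0$ at $\lambda=-1$. Hence, for every $h>0$, it has an eigenvalue
below $-1$, and some solution is unbounded.

\section{Conclusions}\label{secCon}
The pinning theorem of Liu, Lu and Chen follows from the convergence
of the uncontrolled flow and the identity $PBP=(1-b\xi_1)P$, once the
error is sampled midway between impulses. On a fixed graph pinned at a
root, this gives consensus from every initial state, provided the
strengths stay in a compact subinterval of $(0,2/\xi_1)$ and the
impulse intervals are long enough.

\end{document}
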